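# What Can Finite Pretraining Guarantee in Causal Discovery?

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal discovery foundation model is trained to be accurate on average over a simulator, but it is applied to one fixed distribution. We show that the choice of simulator can close this gap at a finite training budget. For every training algorithm and every class of distributions, some simulator makes the expected test loss at **every** member of the class at most the validation loss, up to an arbitrary tolerance. A completeness theorem follows. Any causal target that some procedure recovers from finite-precision data is also recovered by ordinary log-loss pretraining, with one simulator, polynomial-size networks and polynomially many tasks. A polynomial-time procedure with sample complexity $N$ is matched with $O(N^{1+\gamma})$ observations, for any $\gamma>0$. No compactness, density or prior-support condition is needed. For Gibbs training at a fixed dataset size, repeatedly adding failure cases finds the simulator in polynomially many rounds. Lower bounds show that the simulator must in general depend on the training algorithm, and that drawing mechanisms independently can cost exponentially many tasks.

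## 1 Introduction

Classical causal discovery algorithms come with guarantees for each distribution that satisfies their assumptions. Foundation models are instead trained on simulated pairs of graphs and datasets (Lorch et al., 2022; Ke et al., 2023), and their objective controls only an average over the simulator.

Anonymous (2026) connects these two kinds of guarantee through the graph posterior. The network approaches that posterior as the number of tasks $M$ and the capacity grow. Under compactness and support conditions, the posterior then concentrates as the dataset size $n$ grows. The resulting theorem sends $M$ to infinity first and gives no bound on $M$. The paper leaves the design of broader priors open.

There is an apparent obstacle to a finite-budget version. A nonparametric class contains super-polynomially many distributions that $n$ observations can tell apart. With polynomially many tasks, the network never sees data resembling most of them. Can it still be reliable at each one? If so, which causal targets can pretraining reach, and how should the simulator be chosen?

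We answer these questions by choosing the simulator as a fixed point of training. It generates the distributions on which the model trained from it is expected to do worst. The average case is then the worst case, so an ordinary generalization bound applies to every distribution in the class. The required number of tasks depends on the size of the network and not on the size of the class.

We make three contributions. **(1)** We prove that such a simulator exists for every training algorithm, and deduce that polynomial pretraining solves every solvable recovery problem. **(2)** We give a procedure that finds the simulator for Gibbs training. **(3)** We prove lower bounds that constrain simulator design.

## 2 Related Work

**Statistical foundations.** Nagler (2023) analyzes prior-data fitted networks, and Montagna et al. (2025) study how training data determine what a causal transformer identifies. Hülskamp et al. (2026) isolate an off-support error that pretraining leaves unconstrained. Luo (2026) shows for variable selection that a small average loss does not by itself give a guarantee at a fixed truth. Li & Teng (2026) and Zhang (2026) obtain transfer bounds under a bounded density ratio. Closest in aim, Cannella et al. (2026) construct pretraining priors with uniform guarantees for Poisson empirical Bayes. Their sufficient number of training batches is super-polynomial in $n$.

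**Least favorable priors and robust training.** Least favorable priors (Wald, 1950) concern the exact Bayes rule. Adversarial training (Luedtke et al., 2020) changes the training algorithm. Boosting reductions (Freund & Schapire, 1996; Chen et al., 2017) combine models trained on many distributions. For convex losses, reweighting the data reproduces the robust optimum. For nonconvex losses, the population minimizer can miss it under every weighting (Sagawa et al., 2020; see also Słowik & Bottou, 2022). We keep the algorithm unchanged, allow nonconvexity, and train on i.i.d. tasks from one distribution.

**Proof techniques.** Our fixed-point map is that of Nash (1951). Fixed points between a learner and its data also appear in performative prediction (Perdomo et al., 2020). Section 4 combines the iteration of Frank & Wolfe (1956) with the chain rule for Bayesian mixtures (Haussler & Opper, 1997).

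## 3 A Finite-Budget Framework for Causal Discovery Foundation Models

### 3.1 Framework and Target

Let $\mathcal G_d$ be the set of DAGs on $d$ variables. A *recovery problem* is a nonempty set $\mathcal C$ of distributions on $\mathbb R^d$, with a nonempty target $T(P)\subseteq\mathcal G_d$ for each $P\in\mathcal C$. Typical targets are the true DAG and its Markov equivalence class. Write $u_P$ for the uniform distribution on $T(P)$.

A *simulator* is a countably supported probability distribution $\Pi$ on $\mathcal C$. It generates a task by
$$P\sim\Pi,\qquad (G,X^{(n)})\sim u_P\otimes P^n .$$
If $P$ is Markov to $G$, some structural causal model on $G$ generates $P$. For the targets above, a simulator is therefore a correctly labelled pretraining prior.

A *model class* is a finite family of measurable predictors $\{q_\theta(\cdot\mid X^{(n)}):\theta\in\Theta\}$. Let $K,D\ge1$ satisfy
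$$\log|\Theta|\le K,\qquad -\log q_\theta\le D .$$
Networks with finite-precision weights and bounded logits have this form. The risk is
$$r(\theta,P)=\mathbb E_{P^n}\,\mathrm{KL}\big(u_P\,\|\,q_\theta(\cdot\mid X^{(n)})\big)\in[0,D].$$
It bounds the expected mass outside the target, since $1-q(T(P))\le-\log q(T(P))\le\mathrm{KL}(u_P\|q)$.

A *training rule* is any measurable, possibly randomized map from $M$ tasks to a parameter $\hat\theta\in\Theta$. A fixed run of stochastic gradient descent is an example. For i.i.d. tasks from $\Pi$, define
$$L(\Pi,P)=\mathbb E\,r(\hat\theta,P),\qquad V(\Pi)=L(\Pi,\Pi).$$
Here and below, a simulator in the second argument of $r$ or $L$ denotes the average over it. We call $V(\Pi)$ the *validation loss*. It is the expected held-out graph log-loss minus the constant $\mathbb E_\Pi\log|T(P)|$.

An *ERM rule* minimizes the empirical graph log-loss to within $1/M$, as in Anonymous (2026). It may choose among near-minimizers in any way.

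### 3.2 From Validation Loss to Worst-Case Loss

**Theorem 3.1 (Equilibrium simulator).** *Fix a recovery problem, $n$, $M$, a model class and any training rule. For every simulator $\Pi_0$, every $w\in(0,1]$ and every $\varepsilon>0$, there is a finitely supported simulator $\nu$ such that $\Pi=(1-w)\Pi_0+w\nu$ satisfies*
$$\sup_{P\in\mathcal C}L(\Pi,P)\le \frac{V(\Pi)}{w}+\varepsilon .$$

With $w=1$, the validation loss bounds the worst case. With $w<1$, an existing simulator is repaired by replacing a fraction $w$ of its tasks. Appendix B contains the proofs for Sections 3.2 and 3.3.

**Corollary 3.2 (Ordinary pretraining is nearly minimax).** *For every ERM rule and every $\varepsilon>0$, some finitely supported simulator satisfies*
$$\sup_{P\in\mathcal C}L(\Pi,P)\le\min_{\theta}\sup_{P\in\mathcal C}r(\theta,P)+D\sqrt{\frac K{2M}}+\frac KM+\varepsilon .$$

**The role of finite $M$.** Suppose three networks have risks $(0,1)$, $(1,0)$ and $(0.6,0.6)$ on two distributions. Under any simulator, every population minimizer has worst-case risk 1. With finitely many tasks, sampling noise can randomize between the first two networks and bring both expected risks to $1/2$. In general, this noise makes the law of $\hat\theta$ continuous in $\Pi$, however discontinuous the training rule is.

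**One model for all distributions.** An individual run may still fail somewhere, and averaging runs removes these failures. Take $w=1$. The proof uses a finite $\varepsilon$-net $F\subseteq\mathcal C$ of risk vectors, on which $L(\Pi,P)\le V(\Pi)$. Average the predictions of $\lceil D^2\log(|F|/\alpha)/(2\varepsilon^2)\rceil$ independent runs. By Hoeffding's inequality and convexity of KL, with probability at least $1-\alpha$ the average has risk at most $V(\Pi)+2\varepsilon$ at all $P\in\mathcal C$ simultaneously.

### 3.3 One Simulator for All Sample Sizes

Causal discovery is rarely uniformly solvable, because dependences can be arbitrarily weak. We therefore let the required sample size depend on $P$. Each $n$ now has its own model class and training rule, marked by a subscript.

**Theorem 3.3 (Recovery at every distribution).** *Fix $\gamma\in(0,1]$. Suppose $D_n=O(n^a)$ with $a\ge0$, and put $b=1+(a+3)/\gamma$. Suppose there are parameters $\theta_n^\star\in\Theta_n$, a function $N:\mathcal C\to\mathbb N$, and nonnegative sequences $\eta_n,\delta_n=O(n^{-b-2})$ such that*

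1. *$r_n(\theta_n^\star,P)\le\eta_n$ whenever $n\ge N(P)$;*
2. *$V_n(\Pi)\le r_n(\theta_n^\star,\Pi)+\delta_n$ for every simulator $\Pi$.*

*Then there are a single simulator $\Pi$ and a constant $C$ such that*
$$L_n(\Pi,P)\le Cn^{-2}\qquad\text{for all }P\in\mathcal C\text{ and all }n\ge N(P)^{1+\gamma}.\tag{1}$$
*Consequently, for every $P\in\mathcal C$ and test data from $P$ independent of pretraining,*
$$q_{\hat\theta_n}(\cdot\mid X^{(n)})\longrightarrow u_P\qquad\text{almost surely}.\tag{2}$$
*Condition 2 holds for all ERM rules once $M_n\ge K_nD_n^2n^{2b+4}$.*

Condition 1 asks the architecture to contain one good predictor, which the training rule need not know. The architecture need not be able to represent the posterior. Condition 2 concerns only in-distribution performance.

### 3.4 Completeness of Polynomial Pretraining

Fix $d$. We *round* a dataset of size $m$ by clipping its entries to $[-2^m,2^m]$ and rounding them down to multiples of $2^{-m}$. A *procedure* maps rounded datasets to nonempty sets of DAGs, possibly at random. It *solves* the problem with sample complexity $N_0:\mathcal C\to\mathbb N$ if it returns $T(P)$ with probability at least $3/4$ whenever $m\ge N_0(P)$.

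Let $\mathcal N_n(s)$ consist of the feed-forward ReLU networks that read the bits of the rounded dataset and have at most $s$ units, with weights and biases in $\{-1,0,1\}$. Each has one output $o_G$ per graph, clipped to $[0,1]$, and predicts $q(G)\propto e^{-no_G}$.

**Theorem 3.4 (Completeness).** *For any recovery problem, the following are equivalent.*

1. *Some procedure solves the problem.*
2. *There are polynomials $s$ and $M$ such that, for every sequence of ERM rules on $\mathcal N_n(s(n))$ with $M(n)$ tasks, some simulator gives (2) at every $P\in\mathcal C$.*

*Suppose the procedure is deterministic and runs in polynomial time. Then, for every $\gamma\in(0,1]$, the polynomials and the simulator can be chosen so that $L_n(\Pi,P)\le Cn^{-2}$ for all $P$ and all $n\ge4N_0(P)^{1+\gamma}$.*

The two standard causal targets are special cases.

**Corollary 3.5 (Nonparametric Markov equivalence classes).** *Let $\mathcal C$ consist of all distributions on $[0,1]^d$ that are Markov and faithful to some DAG and have a Hölder-continuous density, with any exponent and constant. Let $T(P)$ be the Markov equivalence class. Then statement 2 of Theorem 3.4 holds.*

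The trained model thus finds the correct class and becomes uniform over the DAGs in it.

**Corollary 3.6 (All LiNGAMs).** *Let $\mathcal C$ consist of the laws of all acyclic models $X=BX+\xi$ with independent, nonconstant, non-Gaussian noise variables. Let $T(P)$ contain only the DAG of $B$. Then statement 2 of Theorem 3.4 holds.*

The LiNGAM specialization of Anonymous (2026) uses a compact parametric noise family and coefficients bounded away from zero and infinity. Corollary 3.6 needs no densities, moments or coefficient bounds, and it concerns the finitely trained network. These three results are proved in Appendix C.

## 4 Method

For Gibbs training, the fixed point can be reached by a simple iteration. Fix $n$ and $M$. The *Gibbs rule* draws $\hat\theta$ with probability proportional to $\prod_{i=1}^Mq_\theta(G_i\mid X_i^{(n)})$. Let $\bar q$ be the average of $q_{\hat\theta}$ over this draw, and put
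$$\bar L(\Pi,P)=\mathbb E\,\mathrm{KL}\big(u_P\,\|\,\bar q(\cdot\mid X^{(n)})\big).$$
By linearity, $\bar L$ also bounds the expected mass that a single sampled network places outside $T(P)$.

**Failure mining.** Fix $\varepsilon\in(0,D]$ and $t=\varepsilon/(2MD)$, and start from any simulator $\Pi$.

1. Search for $P\in\mathcal C$ with $\bar L(\Pi,P)>\bar L(\Pi,\Pi)+\varepsilon$. Stop if there is none.
2. Replace $\Pi$ by $(1-t)\Pi+t\delta_P$, and repeat.

**Theorem 4.1 (Polynomial termination).** *Whichever failures the search returns, failure mining stops after at most $4MD^2/\varepsilon^2$ updates. The final simulator satisfies the bound of Corollary 3.2 with $\bar L$ in place of $L$.*

The number of updates does not depend on $\mathcal C$, and the iteration uses no existing causal discovery algorithm. The proof is in Appendix D.

## 5 Lower Bounds

The *worst-case error* of a rule under a simulator is $\sup_P\mathbb E[1-q_{\hat\theta}(T(P)\mid X^{(n)})]$. A simulator has *$H$-independent mechanisms* if it draws the $d$ mechanisms independently given a task-level variable. That variable determines the graph and takes at most $H$ values.

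**Theorem 5.1 (Limits of simulator design).** *Let $d\ge3$. Each statement below holds for some recovery problem in which one observation determines the graph.*

**(a)** *For every simulator, some ERM rule has worst-case error at least $1/4$ whenever $M\le2^{d-1}$. Its model class has two elements, one of which has risk at most $|\mathcal G_d|e^{-n}$ everywhere.*

**(b)** *Given $M$ and $H$, put $S=\lfloor H(2M)^{1/d}\rfloor+1$. One ERM rule has worst-case error at least $1/(4S)$ under every simulator with $H$-independent mechanisms. Under another simulator, its worst-case error is at most $e^{-M/S}+|\mathcal G_d|e^{-n}$.*

**(c)** *For each $\gamma\in(0,1]$, there are ERM rules on model classes satisfying condition 1 of Theorem 3.3, with $D_n=O(n)$ and $K_n=O(\log n)$, for which (1) and $M_n=O(n^c)$ force $c\ge1/\gamma$.*

By (a), the simulator cannot in general be chosen before the training rule. By (b), independent mechanisms can slow the decay of the worst-case error to order $M^{-1/d}$. By (c), the budget $n^{O(1/\gamma)}$ in Theorem 3.3 has the optimal order of exponent. The proofs are in Appendix E.

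## 6 Limitations and Conclusion

With a suitable simulator, in-distribution learning yields a guarantee at every distribution. Polynomial pretraining therefore recovers exactly the causal targets that can be recovered at all from finite-precision data.

For general training rules we prove only that the simulator exists. For Gibbs training we bound the number of mining rounds, but not the cost of sampling weights or finding failures. Theorem 3.1 covers gradient descent, but we do not prove that gradient descent attains a small validation loss. Our asymptotic results train a separate network for each $n$, as does Anonymous (2026). Finally, the lower bounds use unfavorable minimizers. They limit what can be guaranteed for all ERM rules and do not describe a particular optimizer.

## A Auxiliary Results

The first lemma is standard.

**Lemma A.1 (In-distribution bound).** *Every ERM rule, and the Gibbs rule, satisfies*
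$$V(\Pi)\le\min_\theta r(\theta,\Pi)+D\sqrt{K/(2M)}+K/M\qquad\text{for every simulator }\Pi .$$

*Proof.* Let $R$ and $\hat R$ be the population and empirical graph log-losses. Then $R(\theta)-r(\theta,\Pi)$ does not depend on $\theta$. Hoeffding's lemma and the sub-Gaussian maximal inequality give
$$\mathbb E\max_\theta\,(R(\theta)-\hat R(\theta))\le D\sqrt{K/(2M)}.$$
Both rules satisfy $\mathbb E[\hat R(\hat\theta)\mid\text{tasks}]\le\min\hat R+K/M$. For ERM this is immediate. The Gibbs distribution minimizes $M\,\mathbb E_\rho\hat R+\mathrm{KL}(\rho\|\mathrm{Unif}(\Theta))$ over $\rho$, so it suffices to compare it with a point mass. Finally, $\mathbb E\min\hat R\le\min R$. ∎

**Lemma A.2 (Simultaneous equilibrium).** *Consider countably many training rules indexed by $i\ge1$, each with its own dataset size, budget and model class. Let $\mathcal C_i\subseteq\mathcal C$ be nonempty and let $\varepsilon_i>0$. Let $\Pi_0$ be a simulator, and let $w_0,w_1,\ldots\ge0$ sum to one. There are finitely supported simulators $\nu_i$ on $\mathcal C_i$ such that $\Pi=w_0\Pi_0+\sum_{i\ge1}w_i\nu_i$ satisfies*
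$$\sup_{P\in\mathcal C_i}L_i(\Pi,P)\le L_i(\Pi,\nu_i)+\varepsilon_i\qquad\text{for every }i .$$

*Proof.* The vectors $(r_i(\theta,P))_{\theta\in\Theta_i}$ lie in a bounded subset of a finite-dimensional space. Choose a finite set $F_i\subseteq\mathcal C_i$ such that each $P\in\mathcal C_i$ has some $P'\in F_i$ with
$$\max_\theta|r_i(\theta,P)-r_i(\theta,P')|\le\varepsilon_i .$$
Then $|L_i(\Pi,P)-L_i(\Pi,P')|\le\varepsilon_i$ for every $\Pi$. It remains to obtain $L_i(\Pi,P)\le L_i(\Pi,\nu_i)$ on $F_i$.

Let $\mathcal S$ be the product of the probability simplices on the sets $F_i$. In the product topology, it is a compact convex subset of a locally convex space. The map
$$\nu\mapsto\Pi_\nu=w_0\Pi_0+\sum_iw_i\nu_i$$
is continuous in total variation because the weights are summable.

The laws of $M_i$ tasks under $\Pi$ and $\Pi'$ differ by at most $M_i\|\Pi-\Pi'\|_{\rm TV}$ in total variation. Applying the training rule cannot increase this distance. Hence
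$$|L_i(\Pi,P)-L_i(\Pi',P)|\le M_iD_i\|\Pi-\Pi'\|_{\rm TV}.\tag{3}$$

For $P\in F_i$, define
$$g_i(P)=\big(L_i(\Pi_\nu,P)-L_i(\Pi_\nu,\nu_i)\big)_+,\qquad \nu_i'(P)=\frac{\nu_i(P)+g_i(P)}{1+\sum_{Q\in F_i}g_i(Q)} .$$
By (3), $\nu\mapsto\nu'$ is a continuous self-map of $\mathcal S$. It has a fixed point by the Schauder–Tychonoff theorem.

At a fixed point, $g_i(P)=\nu_i(P)\sum_Qg_i(Q)$ for all $P\in F_i$. Some $P$ in the support of $\nu_i$ has loss at most the $\nu_i$-average, so $g_i(P)=0$ there. Therefore $\sum_Qg_i(Q)=0$, which is the required inequality on $F_i$. ∎

## B Proofs for the Equilibrium Simulator

*Proof of Theorem 3.1 and Corollary 3.2.* Apply Lemma A.2 to one rule, with $\mathcal C_1=\mathcal C$ and $w_1=w$. Losses are nonnegative, so $wL(\Pi,\nu)\le V(\Pi)$. This proves the theorem. For the corollary, take $w=1$ and apply Lemma A.1. ∎

*Proof of Theorem 3.3.* Put $\mathcal C_n=\{P:N(P)^{1+\gamma}\le n\}$, and let $n_0$ be the first index at which this set is nonempty. For $n\ge n_0$, take
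$$w_n=n^{-b}/Z,\qquad Z=\sum_{m\ge n_0}m^{-b}\le2,\qquad\varepsilon_n=n^{-2}.$$
Lemma A.2, with $w_0=0$, gives $\Pi=\sum_{n\ge n_0}w_n\nu_n$ such that
$$\sup_{P\in\mathcal C_n}L_n(\Pi,P)\le V_n(\Pi)/w_n+n^{-2}.\tag{4}$$

To bound $V_n(\Pi)$, we must control the components intended for larger datasets, whose tasks may be unsolvable at size $n$. If $m\le n^{1+\gamma}$, every $P$ in the support of $\nu_m$ has $N(P)\le n$. Conditions 1 and 2 therefore give
$$V_n(\Pi)\le\eta_n+\delta_n+D_n\sum_{m>n^{1+\gamma}}w_m .$$
For $x\ge1$ we have $\sum_{m>x}m^{-b}\le2x^{1-b}$. Substituting into (4),
$$\sup_{P\in\mathcal C_n}L_n(\Pi,P)\le2n^b(\eta_n+\delta_n)+2D_n\,n^{1-\gamma(b-1)}+n^{-2}.$$
Since $\gamma(b-1)=a+3$, each term is $O(n^{-2})$. This proves (1).

For each $P$, it follows that $\sum_nL_n(\Pi,P)<\infty$. By Tonelli's theorem, $\sum_n\mathrm{KL}(u_P\|q_{\hat\theta_n}(\cdot\mid X^{(n)}))$ is almost surely finite. Pinsker's inequality gives (2).

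Finally, for ERM rules with $M_n\ge K_nD_n^2n^{2b+4}$, Lemma A.1 gives condition 2 with $\delta_n=2n^{-b-2}$. ∎

## C Proofs of Completeness and Its Corollaries

### C.1 Proof of Theorem 3.4

Assume statement 2. Train the network and return $\{G:q_{\hat\theta_n}(G\mid X^{(n)})>1/(2|\mathcal G_d|)\}$. This is a randomized procedure. By (2), it returns $T(P)$ with probability tending to one.

Now assume statement 1. We construct $\theta_n^\star$ and apply Theorem 3.3.

**Amplification.** Split the data into $k=\lfloor n/m\rfloor$ blocks of size $m=m(n)$. On each block, score every candidate set by the probability that the procedure returns it, rounded down to a multiple of $1/16$. Let $\hat T$ be the candidate whose average score exceeds $1/2$, or $\mathcal G_d$ if there is none. There is at most one such candidate.

If $m\ge N_0(P)$, the scores of $T(P)$ are independent with mean at least $11/16$. Hoeffding's inequality then gives $\Pr(\hat T\ne T(P))\le e^{-k/16}$.

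**Block size.** For an arbitrary procedure, let $m(n)$ be the largest $m\le\sqrt n$ for which there are at most $n$ rounded datasets of size $m$. This is defined for all large $n$, is nondecreasing, and tends to infinity. The block scores can be stored in a table with at most $n$ rows.

For a deterministic polynomial-time procedure, take instead $m(n)=\lfloor n^{1/(1+\gamma/3)}\rfloor$.

In both cases, $k$ grows at least as a positive power of $n$. Moreover, $\hat T$ is computed from the rounded dataset by a Boolean circuit of polynomial size. Let $N(P)$ be the first $n$ with $m(n)\ge N_0(P)$.

**Network.** On bits, $\mathrm{NOT}(x)=\mathrm{ReLU}(1-x)$ and $\mathrm{AND}(x,y)=\mathrm{ReLU}(x+y-1)$. Hence, for a suitable polynomial $s$, some $\theta_n^\star\in\mathcal N_n(s(n))$ has outputs $o_G=\mathbf 1\{G\notin\hat T\}$. For this model class, $K_n$ is polynomial and $D_n=n+\log|\mathcal G_d|$. For $n\ge N(P)$,
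$$r_n(\theta_n^\star,P)\le|\mathcal G_d|e^{-n}+D_ne^{-k/16},$$
which decays faster than every power of $n$. Theorem 3.3 applies with a polynomial budget and proves statement 2.

In the polynomial-time case, $N(P)\le2N_0(P)^{1+\gamma/3}$. Apply Theorem 3.3 with $\gamma/3$ in place of $\gamma$, and use $N(P)^{1+\gamma/3}\le4N_0(P)^{1+\gamma}$. ∎

### C.2 Proof of Corollary 3.5

It suffices to give a procedure. For disjoint index sets $A,B,S$, define
$$\Delta_{A,B,S}(p)=\int_{[0,1]^d}|p_{A\cup B\cup S}\,p_S-p_{A\cup S}\,p_{B\cup S}|,$$
where subscripts denote marginal densities. This vanishes exactly when $X_A$ and $X_B$ are independent given $X_S$. On uniformly bounded sets of densities, it is Lipschitz in the supremum norm.

Let $\hat p$ be the histogram with $\ell=2^{\lfloor(\log_2m)/(4d)\rfloor}$ bins per axis. It is a function of the rounded data, and $\ell^d\le m^{1/4}$. By Hoeffding's inequality, with probability tending to one all cell frequencies are within $m^{-1/3}$ of their means. If $p$ is $\alpha$-Hölder, then on this event
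$$\|\hat p-p\|_\infty\le m^{-1/12}+O(\ell^{-\alpha})=o(1/\log m).$$
Accept an independence when $\Delta_{A,B,S}(\hat p)\le1/\lceil\log_2(m+1)\rceil$. With probability tending to one, all decisions are correct.

Return the DAGs whose d-separations are exactly the accepted statements, or $\mathcal G_d$ if there are none. By the Markov and faithfulness assumptions, correct decisions give $T(P)$. ∎

### C.3 Proof of Corollary 3.6

We use the enumeration argument of Dembo & Peres (1994) and the identifiability argument of Shimizu et al. (2006).

Let $F_{G,k}$ be the set of laws of $X$ for which $(I-B')X$ has independent components, for some $B'$ with graph exactly $G$ and nonzero entries of magnitude in $[1/k,k]$. These matrices form a compact set, and independence is preserved under weak limits. Thus $F_{G,k}$ is weakly closed. These countably many sets cover $\mathcal C$.

**Identifiability.** Suppose $P\in\mathcal C\cap F_{G,k}$ has true matrix $B$, and put $A=(I-B')(I-B)^{-1}$. Then $A\xi$ has independent components.

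The Darmois–Skitovich theorem concerns two independent linear forms in independent variables. It states that every variable with a nonzero coefficient in both forms is Gaussian or constant (Kagan et al., 1973). Hence each column of the invertible matrix $A$ has exactly one nonzero entry.

Since $I-B'=A(I-B)$ has unit diagonal, the permutation $\sigma$ underlying $A$ satisfies $(I-B)_{\sigma(i),i}\ne0$ for all $i$. A nontrivial cycle of $\sigma$ would give a directed cycle in the graph of $B$. So $\sigma$ is the identity, $A=I$, and $G$ is the true graph.

**Procedure.** Choose 1-Lipschitz functions $f_i$ with $|f_i|\le1$, vanishing outside $(-i,i)^d$, whose span is dense in $C_0(\mathbb R^d)$. The metric
$$\rho(P,Q)=\sum_i2^{-i}\Big|\int f_i\,d(P-Q)\Big|$$
induces weak convergence of probability measures. For $i\le2^m$, rounding changes $f_i$ by at most $\sqrt d\,2^{-m}$. The empirical law $\hat P$ of the rounded data therefore satisfies $\mathbb E\rho(\hat P,P)=O(m^{-1/2})$.

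Enumerate the sets $F_{G,k}$. Return the graph of the first set within distance $m^{-1/4}$ of $\hat P$, or an arbitrary graph if there is none. The first set containing $P$ passes this test with probability tending to one. The finitely many earlier sets are at positive distance from $P$, so they fail with probability tending to one. Theorem 3.4 applies. ∎

## D Proof of Theorem 4.1

Given $P_1,\dots,P_m$, draw one task $(G_i,X_i^{(n)})$ independently from each. Define $\varphi_0=0$ and
$$\varphi_m(P_1,\dots,P_m)=\mathbb E\log\frac{\prod_{i\le m}u_{P_i}(G_i)}{|\Theta|^{-1}\sum_\theta\prod_{i\le m}q_\theta(G_i\mid X_i^{(n)})}.$$
This function is symmetric. If $\bar q_m$ is the Gibbs average trained on the first $m$ tasks, then
$$\varphi_{m+1}(P_1,\dots,P_{m+1})-\varphi_m(P_1,\dots,P_m)=\mathbb E\,\mathrm{KL}\big(u_{P_{m+1}}\|\bar q_m(\cdot\mid X_{m+1}^{(n)})\big)\in[0,D].\tag{5}$$
Consequently, the potential
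$$\Phi(\Pi)=\frac1{M+1}\int\varphi_{M+1}\,d\Pi^{\otimes(M+1)}$$
takes values in $[0,D]$.

Let $P$ be a returned failure, and put $\Pi_s=(1-s)\Pi+s\delta_P$. By symmetry,
$$\frac d{ds}\Phi(\Pi_s)=\int\varphi_{M+1}\;d\big(\Pi_s^{\otimes M}\otimes(\delta_P-\Pi)\big)=\bar L(\Pi_s,P)-\bar L(\Pi_s,\Pi).$$
The second equality uses (5). The term $\varphi_M$ cancels because $\delta_P-\Pi$ has total mass zero.

The argument for (3) also applies to $\bar L$, so the derivative is at least $\varepsilon-2MDs$. One update therefore increases $\Phi$ by at least
$$\varepsilon t-MDt^2=\frac{\varepsilon^2}{4MD}.$$
There can be at most $4MD^2/\varepsilon^2$ updates.

At termination, $\sup_P\bar L(\Pi,P)\le\bar L(\Pi,\Pi)+\varepsilon$. Convexity of KL gives $\bar L(\Pi,\Pi)\le V(\Pi)$, and Lemma A.1 completes the proof. ∎

## E Proof of Theorem 5.1

**Construction.** Let $U_1,\dots,U_d$ be independent and uniform on $[0,1)$. Given an offset $v\in\mathbb N^d$ and $z\in\{0,1\}$, put $X_j=v_j+U_j$ for $j\ne3$, and
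$$X_3=\begin{cases}v_3+U_3/2,&z=0,\\ v_3+\tfrac12+\big(\operatorname{frac}X_1+\operatorname{frac}X_2+U_3\big)/6,&z=1.\end{cases}$$
The target is the empty graph if $z=0$ and $1\to3\leftarrow2$ if $z=1$. Each $v_j$ is a parameter of mechanism $j$ alone, and one observation reveals $(v,z)$.

For a set $E$ of offsets, let $q^E$ give logit $0$ to one graph and logit $-n$ to all others. It favors the correct graph if $v\notin E$, and the other of the two graphs if $v\in E$. Its risk is at most $|\mathcal G_d|e^{-n}$ outside $E$, and its error is at least $1/2$ on $E$.

Its log-loss is a constant plus $n\mathbf 1\{v\in E\}$. Minimizing the empirical log-loss thus means minimizing the number of training offsets in $E$.

**(a)** Restrict the problem to $v\in\{1,2\}^d$. Any simulator gives some offset $v$ mass at most $2^{-d}$. On the class $\{q^\varnothing,q^{\{v\}}\}$, return $q^{\{v\}}$ exactly when $v$ is absent from training. This is an ERM rule. If $M\le2^{d-1}$, it returns $q^{\{v\}}$ with probability at least $1/2$.

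**(b)** Allow all offsets, and write $\mathbf s=(s,\dots,s)$. Use the class consisting of $q^\varnothing$ and $q^{\{\mathbf s\}}$ for $s\le S$. Return $q^{\{\mathbf s\}}$ for the least $s$ such that $\mathbf s$ is absent from training, or $q^\varnothing$ if there is none. This is an ERM rule.

For a product law $\mu=\bigotimes_j\mu_j$, the AM–GM inequality gives
$$\sum_s\mu(\mathbf s)^{1/d}\le\sum_s\frac1d\sum_j\mu_j(s)\le1 .$$
So at most $(2M)^{1/d}$ diagonal offsets have $\mu$-mass at least $1/(2M)$. Under a mixture of $H$ product laws, fewer than $S$ diagonal offsets have that much mass.

Hence some $\mathbf s$ with $s\le S$ is absent from training with probability at least $1/2$. One of the $S$ faulty predictors is therefore returned with probability at least $1/(2S)$, which proves the lower bound.

If the simulator is instead uniform on the $S$ diagonal offsets, each is absent with probability at most $e^{-M/S}$. This proves the upper bound.

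**(c)** Restrict the problem to the diagonal offsets $\mathbf m$, and set $N(P)=m$ at offset $\mathbf m$. Put $E_n=\{\mathbf l:l>n\}$. The model class at size $n$ consists of the reference $q^{E_n}$ and the predictors $q^{\{\mathbf m\}}$ with $m^{1+\gamma}\le n$. Condition 1 holds. Use exact ERM, breaking ties against the reference.

Suppose (1) holds, and let $\pi_m$ be the simulator's mass on offset $\mathbf m$. Each $q^{\{\mathbf m\}}$ is returned with probability at most $2C/n^2$. For large $n$, the reference is therefore returned with probability greater than $1/2$. On that event, each $\mathbf m$ with $m^{1+\gamma}\le n$ occurs in training strictly more often than all offsets in $E_n$ together. It follows that
$$\pi_m\ge\frac1{2M_n}\qquad\text{and}\qquad\pi_m>\sum_{l>n}\pi_l .\tag{6}$$
The first inequality is a union bound. If the second failed, condition on the total of the two counts. The count of $\mathbf m$ would then be binomial with parameter at most $1/2$, and would form a strict majority with probability at most $1/2$.

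Take $n=\lceil m^{1+\gamma}\rceil$, and put $\kappa=\limsup_m\log(1/\pi_m)/\log m$. The first inequality in (6) gives $\kappa\le c(1+\gamma)$. By the definition of $\kappa$,
$$\sum_{n<l\le2n}\pi_l\ge n^{1-\kappa-o(1)} .$$
The second inequality in (6) now gives $\kappa\le(1+\gamma)(\kappa-1)$, that is, $\kappa\ge(1+\gamma)/\gamma$. Hence $c\ge1/\gamma$. ∎
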